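\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Bounds on time-optimal concatenations of arcs\\ for two-input chained systems in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a driftless system with two independently bounded inputs on a manifold of dimension $n\ge4$, near a point where the distribution spanned by the controlled vector fields can be put in chained form. The vector fields are not assumed to be nilpotent. Under Lie bracket conditions which hold at generic points of a generic frame of such a distribution, we prove that every short time-optimal trajectory near the point has at most $150n^2$ bang or singular arcs, and that some have at least $n-1$. For the car with any number of on-axle trailers, near a configuration with no right hitch angle, we prove that any two configurations are joined by some time-optimal trajectory with a bounded number of arcs. The proofs combine second-order conditions with a rearrangement of trajectories.
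\end{abstract}

\section{Introduction}

A basic question about a time-optimal problem is whether its solutions consist of boundedly many smooth pieces. When they do, the search for optimal motions becomes finite-dimensional and chattering is excluded. We address this question for the system
\begin{equation}\label{sys}
\dot q=u_1X_1(q)+u_2X_2(q),\qquad q\in M,\qquad u=(u_1,u_2)\in[-1,1]^2,
\end{equation}
where $X_1,X_2$ are smooth vector fields on an $n$-dimensional manifold $M$. Its minimal time is a sub-Finsler distance \cite{BBLDS}.

Bounds on the number of arcs are known for several nilpotent models of low dimension: the Heisenberg group \cite{BLD,BBLDS}, the Grushin and Martinet structures \cite{BBLDS}, and the Cartan group \cite{ALS}. Without nilpotency, Sigalotti \cite{Sig19} proved that for $n=3$ short time-optimal trajectories near a generic point have at most five arcs. That theorem is our starting point. For the related single-input problem there are bounds near generic points in dimensions three and four, see \cite{AS03,Sig05} and the references therein.

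In high dimension the known results point the other way. Chattering extremals become stable \cite{Kupka,ZB}, and shortest paths can chatter even on Carnot groups with polyhedral norms \cite{LZ}. For generic single-input systems one has only a bound on the order of iterated accumulations of switchings \cite{BS}.

Many two-input systems of interest, however, have a special distribution, which can be put in \emph{chained form} \cite{MS}. This holds on an open dense set for every differentially flat system \eqref{sys} \cite{MR}, for the car with any number of trailers \cite{Sordalen,Jean}, and, by Engel's theorem, for generic systems in dimension four. The conversion uses a feedback which does not preserve the square $[-1,1]^2$. The time-optimal problem therefore does not reduce to that of the nilpotent chained system, whose extremal controls were studied in \cite{SN}. It depends on four arbitrary functions of $n$ variables, and for some of them it does chatter (Remark~\ref{r:fuller}).

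Our main result, Theorem~\ref{t:main}, states that for this class a bound on the number of arcs holds in every dimension. Under the generic bracket conditions (H1)--(H3) below, every short time-optimal trajectory has at most $150n^2$ arcs, and no bound smaller than $n-1$ is possible. For analytic systems, (H1) and (H2) already give a finite bound. To our knowledge, no such bound for inhomogeneous systems \eqref{sys} was available in any dimension $n\ge4$.

The car with trailers does not satisfy (H2), but the method adapts to it. Theorem~\ref{t:car} shows that, away from right hitch angles, time-optimal motions can be chosen with finitely many arcs, with a locally uniform bound. The case without trailers is the Reeds--Shepp problem \cite{ST}, and the extremals for one trailer were studied in \cite{CS,Chitsaz}.

The proof in \cite{Sig19} applies the second-order conditions of Agrachev and Gamkrelidze \cite{AG} to one switching pattern with a unique extremal lift. For $n\ge4$ lifts need not be unique, and there is an abnormal trajectory through every point. We use two tools instead. The first is an estimate of the second variation which is uniform in the size of the covector. The second is a rearrangement of trajectories which preserves their endpoints exactly and excludes large oscillations. Some ingredients are classical: the bound on the Morse index \cite{AG} and its proof by penalization \cite{Aru}, P\'olya's factorization \cite{Polya}, and the counting of switchings through a linear system closed by Noetherianity \cite{Sus79}. The encoding of the covector by a polynomial is familiar from sub-Riemannian jet spaces \cite{BM}.

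\section{The time-optimal problem and necessary conditions for optimality}

Throughout the paper $n\ge4$ and $k=n-2$. As in \cite{Sig19} we write
\[X_\pm=X_1\pm X_2,\qquad X_{12}=[X_1,X_2],\qquad X_{\pm12}=[X_\pm,X_{12}].\]
A \emph{bang arc} is an interval on which $u$ is a fixed vertex of the square. A \emph{singular arc} is an open interval on which $u$ is smooth and lies in the relative interior of one edge.

Let $\cD$ be spanned by $X_1,X_2$. We call $q_0$ a \emph{chained point} if, in some coordinates $(x,y_0,\dots,y_k)$ centered at $q_0$, $\cD$ is spanned by $\partial_x+\sum_{j=1}^ky_{j-1}\partial_{y_j}$ and $\partial_{y_0}$. We consider the following conditions at $q_0$, each required for $i=1,2$ and for both signs.
\begin{itemize}
\item[(H1)] $X_1,X_2,X_{12},X_{\pm12}$ are linearly independent.
\item[(H2)] $X_i,X_{12},X_{+12},X_{-12}$ are linearly independent.
\item[(H3)] The vectors $\ad_{X_\pm}^jX_i$, $0\le j\le n-1$, are linearly independent.
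\end{itemize}
For $n=3$, condition (H3) and the contact condition are the hypotheses of \cite{Sig19}. From now on $q_0$ is a chained point at which (H1) holds.

In the coordinates $x$ and $z_j=\sum_{i=0}^j(-1)^ix^{j-i}y_i/(j-i)!$ the distribution is spanned by
\[A=\partial_x,\qquad V=\sum_{j=0}^k\frac{x^j}{j!}\,\partial_{z_j}.\]
The fields $V_j=\ad_A^jV$ commute with each other and $V_{k+1}=0$. We set $p=z_0$. A curve tangent to $\cD$, or \emph{horizontal}, has velocity $\dot xA+\dot pV$, and $z_j$ increases along it by $\int x^jdp/j!$. Hence \emph{its final point is determined by its initial point, the final value of $x$, and the moments $\int x^jdp$, $0\le j\le k$}.

We equip $\cD$ with the norm $\|u_1X_1+u_2X_2\|=\max(|u_1|,|u_2|)$. Time-optimal trajectories are the shortest horizontal curves, parameterized with unit speed.

Condition (H1) means that $dx(X_\pm)\ne0$ at $q_0$. Thus each of the four vertices $\pm X_+,\pm X_-$ has a smooth \emph{slope} $\sigma=dp/dx$. The form of $\cD$ is preserved by the changes of coordinates $z\mapsto bz$, $z_j\mapsto z_j+bx^{j+1}/(j+1)!$, and $(x,z_j)\mapsto(-x,(-1)^jz_j)$. We may therefore assume that the vertices at $q_0$ are positive multiples of $\pm A\pm V$, and we remain free to reflect $x$ or $z$. The edges whose cones contain $V$ and $-V$ are called \emph{top} and \emph{bottom}, or \emph{polar}. The other two, on which $\dot x>0$ and $\dot x<0$, are called \emph{right} and \emph{left}, or \emph{lateral}. With each edge we associate the form $\omega=\alpha(q)dx+\beta(q)dp$ which equals $1$ on it.

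Our trajectories have duration $T'\le\eps$ and stay within distance $O(\eps)$ of $q_0$, with $\eps$ small. The constants $c,C>0$ and those in $O(\cdot)$ never depend on the trajectory or on its covector.

\subsection{First-order conditions}

Let $Z_1,\dots,Z_6$ be the fields $\pm V$ and the four vertices, the latter rescaled so that $dx(Z_i)=\pm1$. Put $s_i=dp(Z_i)$. The velocity of a time-optimal trajectory can be written as
\[\dot q=\sum_i\mu_i(t)Z_i(q),\qquad\mu_i\ge0,\]
with at most two consecutive fields used at each time. Then $\sum\mu_i\|Z_i\|=1$, and the sum of the $\mu_i$ over the four vertices is $|\dot x|$. The advantage of the controls $\mu_i$ is that they determine $\dot x$ independently of the state.

For a covector $\lambda=\xi\,dx+\zeta\cdot dz$ we have $\la\lambda,V\ra=F(x)$, where $F(x)=\sum_{j\le k}\zeta_jx^j/j!$. We write $F_t$ for the polynomial associated with $\lambda(t)$. An \emph{extremal lift} is a nonzero pair $(\lambda_0,\lambda(\cdot))$, $\lambda_0\ge0$, with the following two properties. First, $\lambda$ solves the adjoint equation of the Hamiltonian $\sum\mu_i(\la\lambda,Z_i\ra-\lambda_0\|Z_i\|)$, so that
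\begin{equation}\label{adj}
\dot\zeta=\sum_i\mu_i\big(\lambda_0\,\partial_z\|Z_i\|-F(x)\,\partial_zs_i\big).
\end{equation}
Second, $\la\lambda,Z_i\ra\le\lambda_0\|Z_i\|$, with equality for a.e.\ $t$ such that $\mu_i>0$. These are the conditions of the Pontryagin maximum principle.

If $\lambda_0=0$, then $\lambda$ annihilates $\cD$, so $\zeta$ is constant and $x(t)$ is a root of a fixed nonzero polynomial. Hence $x$ is constant. A time-optimal trajectory with constant $x$ runs monotonically along an integral curve of $V$ and is one singular arc.

For a \emph{normal} lift we take $\lambda_0=1$. The functions $\phi_i=\la\lambda,X_i\ra$ then satisfy $|\phi_1|+|\phi_2|=1$. Thus $F_t(x(t))$ is bounded, and \eqref{adj} gives
\begin{equation}\label{frozen}
\zeta(t)=\zeta(0)+O(\eps).
\end{equation}
There is no bound on $\zeta(0)$.

An \emph{edge interval} is a compact interval on which one specified function $\phi_i$ does not vanish, so that $u$ stays in a specified edge. Let $\omega=\alpha\,dx+\beta\,dp$ be the form of this edge, and choose one of its vertices, of slope $\sigma$. Define
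\[f_0=\beta,\qquad c_j=Vf_j-V_j\beta,\qquad f_{j+1}=Af_j-V_j\alpha+\sigma c_j,\]
\[E_j=f_j(q)-F^{(j)}(x),\qquad w=\dot p-\sigma\dot x.\]
The fields in use satisfy $\|Z_i\|=\omega(Z_i)$, so \eqref{adj} reads $\dot\zeta=\dot x\,\partial_z\alpha+\dot p\,\partial_z\beta+E_0\sum\mu_i\partial_zs_i$. It follows that
\begin{equation}\label{chain}
\dot E_j=\dot xE_{j+1}+c_jw-d_jE_0,\qquad d_j=\sum_i\mu_iV_js_i=O(|\dot x|).
\end{equation}
The coefficients of this system are bounded independently of the covector.

Since $c_0=0$, the functions $E_0$, $E_1$, and $\kappa=c_1$ depend on the edge only. We put $\kappa_0=\kappa(q_0)$. Objects attached to the other vertex of the edge carry a tilde. In particular,
\begin{equation}\label{tilde}
\tilde E_2=E_2+\kappa(\tilde\sigma-\sigma).
\end{equation}

Let $u_i$ be the input which is free on the edge, and let $X$ be the chosen vertex. For every covector $\lambda$ near $q_0$ with $\la\lambda,X\ra=1$, and every $m\ge0$,
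\begin{equation}\label{equiv}
\la\lambda,\ad_X^jX_i\ra=0\ \text{ for all }j\le m\quad\Longleftrightarrow\quad E_j=0\ \text{ for all }j\le m.
\end{equation}
To see this, transport $\lambda$ along the flow of $X$. Then \eqref{chain} holds with $w=0$. Moreover $\omega-\lambda$ vanishes on $X$ and equals $E_0$ on $V$, so $\phi_i$ is a smooth nonvanishing multiple of $E_0$. Each side of \eqref{equiv} says that the derivatives of $\phi_i$ of order at most $m$ vanish.

\begin{lemma}\label{l:inv}
We have $\kappa_0\ne0$ if and only if $X_i,X_{12},X_{+12},X_{-12}$ are independent at $q_0$. We have $f_{k+1}(q_0)\neq0$ if and only if the vectors $\ad_X^jX_i$, $j\le n-1$, are independent at $q_0$.
\end{lemma}

\begin{proof}
Together with $X$, the first four vectors span the four-dimensional space generated by $A,V,V_1,V_2$. Hence they are dependent if and only if they are annihilated by some $\lambda$ with $\la\lambda,X\ra=1$. By \eqref{equiv} this means that $E_0=E_1=E_2=\tilde E_2=0$ has a solution. The numbers $F^{(j)}(0)$, $j\le k$, are arbitrary, so by \eqref{tilde} a solution exists exactly when $\kappa_0=0$.

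Similarly, $X$ and the vectors $\ad_X^jX_i$, $j\le k$, span $T_{q_0}M$. The second family is therefore dependent if and only if $E_0=\dots=E_{k+1}=0$ has a solution. Since $E_{k+1}=f_{k+1}$, this happens exactly when $f_{k+1}(q_0)=0$.
\end{proof}

We shall count zeros with the following form of P\'olya's factorization.

\begin{lemma}\label{l:polya}
Let $B(t)$ be a bounded measurable $d\times d$ matrix on an interval of length at most $\eps$, with $B_{ij}=0$ for $j>i+1$. If $\eps$ is small in terms of $d$ and the bound, there is a Lipschitz lower triangular matrix $R=I+O(\eps)$ such that $\chi=Ry$ transforms $\dot y=By+h$ into
\[\dot\chi_j=\rho_j\chi_{j+1}+(Rh)_j.\]
Here $\rho_j=(1+O(\eps))B_{j,j+1}$, and the first term is absent in the last equation. If $h=0$ and all $B_{j,j+1}$ are positive a.e., then the first component of $y$ either vanishes identically or has at most $d-1$ zeros.
\end{lemma}

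\begin{proof}
The fundamental matrix is $I+O(\eps)$, so it factors as $LU$ with $L$ lower triangular and $U$ upper unitriangular. Put $R=L^{-1}$. The new matrix of the system is $\dot UU^{-1}=L^{-1}BL-L^{-1}\dot L$. The left side is strictly upper triangular, and the right side vanishes above the superdiagonal. This gives the stated form. For $h=0$, the last component of $\chi$ which is not identically zero is a nonzero constant, and Rolle's theorem applies.
\end{proof}

On an edge interval, $E_0$ vanishes exactly where the switching function $\phi_i$ of the free input does. Denote this zero set by $\cZ$. The components of its complement are bang arcs, which we call \emph{regular}. A regular arc is \emph{complete} if both its ends lie in $\cZ$. On the top edge $E_0\ge0$. On the right edge, $E_0>0$ selects the vertex of smaller slope and $E_0<0$ the other one. A \emph{corner} is a time separating two bang arcs with adjacent vertices. We record three facts.
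\begin{itemize}
\item[(F1)] Almost everywhere on $\cZ$ we have $E_1=0$ and $\dot xE_2+\kappa w=0$.
\item[(F2)] An interior time at which $E_0=0\ne E_1$ is a corner.
\item[(F3)] Consider a complete regular arc, and let $E_2$ refer to its vertex. Then $E_0E_2\ge0$ cannot hold on the whole arc. If $E_0E_2<0$ on the arc, then $E_1\ne0$ at both ends.
\end{itemize}
Indeed, $\dot\phi_i=\pm\la\lambda,X_{12}\ra$ is continuous, and by \eqref{equiv} it vanishes at a point of $\cZ$ exactly when $E_1$ does. Together with \eqref{chain} this gives (F1) and (F2). Lemma~\ref{l:polya} applied to $(E_0,E_1)$ gives
\begin{equation}\label{two}
\dot\chi_0=(1+O(\eps))\,\dot x\chi_1,\qquad\dot\chi_1=(1+O(\eps))(\dot xE_2+\kappa w),
\end{equation}
where $\chi_0$ is a positive multiple of $E_0$. On a regular arc $w=0$, so in a suitable parameter the second derivative of $\chi_0$ has the sign of $E_2$. This gives (F3).

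\subsection{Second-order conditions}

A time $t\in(0,T')$ is a \emph{pivot} for an edge if it is a corner between the vertices of that edge, or if $u$ lies in the relative interior of the edge on a set of positive measure in every neighborhood of $t$. At a pivot, every normal lift satisfies $\lambda|_\cD=\omega$, and so $E_0=0$. At a corner with slope $\sigma$ before and $\tilde\sigma$ after, we put
\[\Delta(t)=\frac{E_1(t)}{\sigma-\tilde\sigma}.\]
At the other pivots we put $\Delta(t)=0$. On the top edge, $E_0\ge0$ and \eqref{chain} show that $\Delta\le0$.

Given $a,\delta_0>0$, we call an edge interval $[t,t']$ \emph{negative} if its ends are pivots, $|E_0|\le\delta_0$ on it, and
\[\Delta(t)+\Delta(t')-\kappa_0\big(x(t')-x(t)\big)\le-a\int_t^{t'}|\dot x|<0.\]

\begin{proposition}\label{p:index}
For every $a>0$ there is $\delta_0>0$ such that, for $\eps$ small, every time-optimal trajectory with nonconstant $x$ has a normal lift for which at most $n$ negative intervals can be pairwise disjoint.
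\end{proposition}

\begin{proof}
\emph{Choice of the lift.} Add a coordinate $l$ and put $\hat Z_i=Z_i+\|Z_i\|\partial_l$. Any nonnegative control produces a horizontal curve whose length is at most the increment of $l$. Hence $\mu$ minimizes this increment among the controls with the same endpoints in $M$. For a given edge put $\hat A=A+\alpha\partial_l$ and $\hat V=V+\beta\partial_l$. We use the following variations, with small parameters $\tau\ge0$ and $\theta\in\RR$.
\begin{itemize}
\item[(a)] Replace $\mu$ by $(1-\tau)\mu$.
\item[(b)] Insert the flow $e^{\tau\hat Z_i}$ at a time which is not a corner.
\item[(c)] Add $\theta m(t)$ to $\mu$, where each $|m_i|$ is bounded by a multiple of $\mu_i$, and $m=0$ where $u$ is a vertex.
\item[(d)] At a corner, insert $e^{-\theta\tilde Y}\circ e^{\theta Y}$, where $Y=\hat A+\sigma\hat V$ and $\tilde Y=\hat A+\tilde\sigma\hat V$. This only changes the lengths of the two adjacent arcs.
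\end{itemize}
For a finite family of variations, the endpoint $(q,l)$ is a smooth function of $(\theta,\tau)$. Minimize $l+j|q-q(T')|^2+|(\theta,\tau)|^4$ over a small closed ball with $\tau\ge0$. The minimizers tend to $0$ as $j\to\infty$. Normalize the vectors $(1,-2j(q-q(T')))$, take a limit point $(\lambda_0,\lambda_{T'})$, and put $\cL=\lambda_0l-\la\lambda_{T'},q\ra$. Then $\partial_\theta\cL=0$ and $\partial_\tau\cL\ge0$ at the origin. At each minimizer, the $\theta$-Hessian of the corresponding Lagrangian is nonnegative, up to $o(1)$, on $\ker\partial_\theta q$. This kernel has codimension at most $n$. Hence $\partial_\theta^2\cL(0)$ has at most $n$ negative eigenvalues.

The unit multipliers with these properties form a nonempty compact set, which shrinks when the family is enlarged. So one multiplier serves for all finite families. By (a) and (b) it defines an extremal lift. The lift is normal since $x$ is not constant, and we take $\lambda_0=1$.

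\emph{Variations at pivots.} Given finitely many pivots $t_b$, let $\cL(\eta)$ be the value of $\cL$ obtained by inserting $e^{\eta_b\hat V}$ at each $t_b$. This operation need not be admissible. We have $\partial_{\eta_b}\cL(0)=E_0(t_b)=0$, and we claim that
\[Q(\eta)=\partial^2_\eta\cL(0)(\eta,\eta)+\sum_b\Delta(t_b)\eta_b^2\]
has at most $n$ negative eigenvalues.

At a pivot which is not a corner, use (c) to vary the coefficient of $\pm V$ (polar edge) or to transfer weight between the two vertices (lateral edge). As the support of $m$ shrinks to the pivot, the variation converges in $C^2$ to the insertion of $e^{\theta g\hat V}$, where $g$ is a nonvanishing function. The bound on the number of negative eigenvalues passes to this limit.

At a corner, the map in (d) is the exponential of $\theta(\sigma-\tilde\sigma)\hat V-\frac12\theta^2[Y,\tilde Y]$, up to $O(\theta^3)$. Modulo $\hat V$, the bracket equals $(\tilde\sigma-\sigma)(V_1+f_1\partial_l)$. It therefore contributes $\frac12\theta^2(\sigma-\tilde\sigma)E_1=\frac12\Delta\eta^2$ to $\cL$, with $\eta=(\sigma-\tilde\sigma)\theta$. In both cases the flow of a multiple of $\hat V$ is a reparameterized flow of $\hat V$. Since $d\cL(0)=0$, only the linear part of the reparameterization affects the Hessian. The claim follows.

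\emph{Estimate of $Q$.} The insertions leave $x(\cdot)$ unchanged. Solve \eqref{adj} along the varied curve, keeping $\zeta(T')$ fixed and using $d\zeta/d\eta=\partial_z\beta$ on the inserted segments. Then $\partial_{\eta_b}\cL(\eta)$ is the value of $E_0$ on the $b$-th segment, where it is constant because $c_0=0$.

Suppose that $I_i=[t_i,t_i']$, $0\le i\le n$, are disjoint negative intervals, and let $v_i=\int_{I_i}|\dot x|$. Let $\eta^i$ equal $1$ at $t_i$, $-1$ at $t_i'$, and $0$ elsewhere. Write $\delta^i$ for the derivative in this direction. Since $F_t(x(t))$ is bounded, the linearized equations for $z$ and $\zeta$ have bounded coefficients. Hence
\[\delta^iz=\mathbf 1_{I_i}V(q_0)+O(\eps),\qquad\delta^i\zeta=\mathbf 1_{I_i}\partial_z\beta(q_0)+O(\eps).\]
On $I_i$ this gives $\delta^iE_0=O(\eps)$ and $\delta^iE_1=\kappa_0+O(\eps)$. On $I_j$, $j\ne i$, both are $O(\eps)$. Equation \eqref{chain} also holds along the varied curves. Linearizing it, we get on $I_j$
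\[\frac d{dt}\delta^iE_0=\dot x\,\delta^iE_1+|\dot x|\,O\big(|\delta^iE_0|+\delta_0|\delta^iz|\big).\]
Now $\partial_\eta^2\cL(0)(\eta^i,\eta^j)=\delta^iE_0(t_j)-\delta^iE_0(t_j')$. Therefore
\[Q(\eta^i,\eta^i)\le\big(-a+O(\eps+\delta_0)\big)v_i,\qquad Q(\eta^i,\eta^j)=O(\eps v_j)\quad(i\ne j).\]
By symmetry the off-diagonal terms are $O(\eps\sqrt{v_iv_j})$. For small $\delta_0$ and $\eps$, the form $Q$ is then negative definite on a space of dimension $n+1$, a contradiction.
\end{proof}

We take $a=\frac14\min|\kappa_0|$, the minimum being over the edges with $\kappa_0\neq0$. Unless stated otherwise, we use the corresponding $\delta_0$ and the lift given by the proposition. A first consequence is a form of the generalized Legendre--Clebsch condition.

\begin{corollary}\label{c:leg}
On an edge interval, $u$ is a vertex at almost every time at which $\kappa_0\dot x>0$.
\end{corollary}

\begin{proof}
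Otherwise there is a set $S\subset\cZ$ of positive measure on which $u$ is not a vertex and $\kappa_0\dot x$ has a positive lower bound. Its density points are pivots with $\Delta=0$. If $t$ is one of them and $t'>t$ is another one close enough to $t$, then $\kappa_0(x(t')-x(t))\ge\frac12|\kappa_0|\int_t^{t'}|\dot x|$ and $|E_0|\le\delta_0$ on $[t,t']$. This produces arbitrarily many disjoint negative intervals.
\end{proof}

\section{Bound on the number of arcs}

\begin{theorem}\label{t:main}
Let $n\ge4$ and let $q_0$ be a chained point at which \textup{(H1)} and \textup{(H2)} hold. Assume either that \textup{(H3)} holds at $q_0$, or that $X_1,X_2$ are analytic in the chained coordinates. Then there exist a neighborhood $\Omega$ of $q_0$, a time $T>0$, and an integer $N$ such that every time-optimal trajectory of \eqref{sys} in $\Omega$ of duration at most $T$ is a concatenation of at most $N$ bang or singular arcs. Under \textup{(H3)} one can take $N=150n^2$. In either case one cannot take $N<n-1$.
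\end{theorem}

\begin{remark}
For a given chained distribution, each of (H1)--(H3) fails on an algebraic set of jets of the frame $(X_1,X_2)$. These sets are proper. For (H1) this is clear. For the other two it follows from Lemma~\ref{l:inv}, since $\omega=(1+p^2)dx$ gives $\kappa=-2$ and $\omega=(1+x^kp)dx$ gives $f_{k+1}=-k!$. By transversality, a generic frame satisfies all three conditions on an open dense set. For $n=4$, the theorem thus applies at generic points of a generic pair of vector fields.
\end{remark}

\begin{remark}\label{r:fuller}
Analyticity and (H1) alone do not suffice. Let $X_1$ and $X_2$ be the fields $\partial_{y_0}$ and $\partial_x+\sum y_{j-1}\partial_{y_j}$, both divided by $1+y_1^2$. The value function $S(y_0,y_1)$ of Fuller's problem is $C^1$ and solves $y_1^2+y_0\partial_{y_1}S=|\partial_{y_0}S|$, see \cite{ZB}. Hence $|X_1(x-S)|+|X_2(x-S)|=1$ near the origin. The function $x-S$ grows at unit rate along Fuller's chattering trajectories, run with $u_2=1$. Short ones are therefore time-optimal.
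\end{remark}

The central step in the proof of Theorem~\ref{t:main} is the next lemma. It deals with oscillations of $x$ which may involve all four edges, and it does not use the covector.

\begin{lemma}\label{l:swap}
Fix $K\ge1$ and let $\eps$ be small in terms of $K$. Let $J=[x_-,x_+]$, and let $\gamma$ be a unit speed trajectory made of five consecutive pieces $a_1,b_+,a_2,b_-,a_3$. Assume that $a_1,a_2,a_3$ are bang arcs with vertices in the top edge, which cross $J$ rightwards, leftwards, and rightwards. Assume also that $x\ge x_+$ on $b_+$, that $x\le x_-$ on $b_-$, and that $\int_\gamma|\dot x|\le K|J|$.
\begin{itemize}
\item[\textup{(i)}] If $\kappa_0<0$ for the top edge, then $\gamma$ is not time-optimal.
\item[\textup{(ii)}] If the form of the top edge agrees on $\cD$ with an exact form and $\gamma$ is time-optimal, then its control lies in the top edge.
\item[\textup{(iii)}] If the control of $\gamma$ lies in the top edge, then its endpoints are also joined by a trajectory with control in the top edge which has a subarc where $\dot x\ne0$ and $u$ is not a vertex.
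\end{itemize}
\end{lemma}

\begin{proof}
In this proof constants may depend on $K$. Let $W=|J|$, let $\ell$ be the length of $\gamma$, and let $q_*=(x_*,z_*)$ be its initial point, with $p_*=p(q_*)$. Note that $W=O(\ell)$. Let $\omega$ be the form of the top edge and $\sigma_\pm=\pm1+O(\eps)$ the slopes of its vertices. For $v=\dot xA+\dot pV$ put
\[e(q,v)=\|v\|-\omega(v),\qquad r(q,v)=\max\{0,\ \sigma_+\dot x-\dot p,\ \sigma_-\dot x-\dot p\}.\]
Both vanish exactly on the cone of the top edge, and $v+rV$ belongs to this cone. Writing $\dot p^\pm$ for the positive and negative parts of $\dot p$, we have
\begin{equation}\label{excess}
cr\le e\le Cr,\qquad\dot p^-\le r\le\dot p^-+2|\dot x|.
\end{equation}
A \emph{competitor} is a horizontal curve with the endpoints of $\gamma$ such that $\int|\dot x|=O(W)$ and $\int|\dot p|=O(\ell)$. By ``const'' we mean a quantity common to all competitors.

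We shall adjust moments by the following fact, which follows from the equivalence of norms in finite dimension and scaling.
\begin{itemize}
\item[(M)] Let $I$ be an interval and let $\mathfrak m$ be a linear functional on polynomials $P$ of degree at most $k$, with $|\mathfrak m(P)|\le m\max_I|P|$. Then $\mathfrak m(P)=\int_IP\pi\,dx$ for a polynomial $\pi$ with $\max_I|\pi|\le Cm/|I|$.
\end{itemize}

\emph{Step 1: the integral of $\omega$.} We claim that for all competitors
\begin{equation}\label{planar}
\int\omega=\mathrm{const}+\int\Psi(p)\,dx+O(W^2\ell^2),
\end{equation}
where $\Psi(p_*)=\Psi'(p_*)=0$ and $\Psi''=-\kappa_0+O(\eps)$. In particular,
\begin{equation}\label{rough}
\int\omega=\mathrm{const}+O(W\ell^2).
\end{equation}

Choose a function $\Theta$ with $V\Theta=\beta$ on the hyperplane $x=x_*$ and $A\Theta=\alpha$ everywhere. On $\cD$ we have $\omega=d\Theta+L\,dp$, where $L=\beta-V\Theta$, and $AL=f_1-V_1\Theta$. On the hyperplane, $L=0$ and $VAL=Vf_1-V_1\beta=\kappa$. Let $g(p)$ be the restriction of $AL$ to the integral curve of $V$ through $q_*$, so that $g'=\kappa$. Along a competitor $z=z_*+(p-p_*)V(q_*)+O(W\ell)$. Taylor's formula in $x$ then gives
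\[L=(x-x_*)g(p)+\tfrac12(A^2L)(q_*)(x-x_*)^2+O(W^2\ell).\]
Since $k\ge2$, the integrals $\int(x-x_*)dp$ and $\int(x-x_*)^2dp$ are determined by the endpoints. Integrating $(x-x_*)(g(p)-g(p_*))dp$ by parts yields \eqref{planar}, with $\Psi'=g(p_*)-g$.

\emph{Step 2: backtracking.} Put $m_\pm=\int_\gamma\dot p^\pm$. We claim that
\begin{equation}\label{back}
\min(m_+,m_-)=O(W)\quad\text{if $\gamma$ is time-optimal.}
\end{equation}
This step uses only the bound on $\int|\dot x|$, so after reflecting $z$ we may assume $0<m_-\le m_+$. Keep $x(\cdot)$ and replace $\dot p$ by $(1-m_-/m_+)\dot p^+$. The lost moments are those of a signed measure with total mass zero and total variation at most $2m_-$, supported within distance $KW$ of the final value of $x$.

Let $I$ be an interval of length $\Lambda W$ starting at this value, with $\Lambda\ge K$. The oscillation of a polynomial $P$ of degree at most $k$ on the support is at most $C\Lambda^{-1}\max_I|P|$. Hence (M) applies with $m=Cm_-/\Lambda$. Append a crossing of $I$ with slope $\pi$, and return with slope zero. We obtain a competitor with $\int e\le Cm_-/\Lambda+C\Lambda W$, whereas $\int_\gamma e\ge cm_-$. For a fixed large $\Lambda$, optimality and \eqref{rough} give \eqref{back}.

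\emph{Step 3: the rearranged curve.} Let $\rho\ge0$ be a function of time supported on $b_+$ and $b_-$. Let $\gamma'$ be the curve in the $(x,p)$-plane obtained from $\gamma$ by replacing $\dot p$ with $\dot p+\rho$. Its three crossings of $J$ are graphs $p_1(x),p_2(x),p_3(x)$.

Define a curve $\gamma''$ with the same initial point as follows. It runs first through a vertical translate of the piece $b_-$ of $\gamma'$. It then crosses $J$ once, along the graph of $p_1-p_2+p_3$. It ends with a vertical translate of the piece $b_+$ of $\gamma'$. The curves $\gamma'$ and $\gamma''$ have the same endpoints and the same moments. The slope of $\gamma''$ on $J$ is $3+O(\eps)$.

Apply (M) on $J$ to $\mathfrak m(P)=\int P(x)\rho\,dt$, and subtract $\pi$ from the slope of $\gamma''$ on $J$. The horizontal lift $\gamma_\rho$ of the resulting curve has the same endpoints as $\gamma$. There is $c_1\in(0,1)$ such that $|\pi|\le1$ whenever $\int\rho\le2c_1W$. In that case $\gamma_\rho$ is a competitor, and over $J$ its velocity is interior to the cone of the top edge.

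Put $\bar r=\int_\gamma r$. Note that $r=0$ on $a_1,a_2,a_3$.

\emph{Step 4: if $\bar r>c_1W$, then $\gamma$ is not time-optimal.} Suppose that it is. Take $\rho=\eta r$, with $\eta\in(0,1)$ chosen so that $\int\rho=c_1W$. Define the \emph{frozen length} of a curve by measuring $(\dot x,\dot p)$ with the norm at $q_*$. It equals $\mathrm{const}+\int e(q_*,\cdot)$. Along $\gamma$ we have
\[e(q_*,v+rV)=O(\ell|\dot x|),\qquad e(q_*,v)\ge cr-O(\ell|\dot x|).\]
By convexity of $e(q_*,\cdot)$, the frozen length of $\gamma_\rho$ is smaller than that of $\gamma$ by at least $cW-O(\ell W)$.

Assume that $m_-=O(W)$. Then $\int\dot p^-=O(W)$ on both curves. Moreover $|e(q,v)-e(q_*,v)|\le C\ell(|\dot x|+\dot p^-)$, since both terms vanish when $\dot p\ge2|\dot x|$. With \eqref{rough}, this shows that on both curves length and frozen length differ by $\mathrm{const}+O(\ell W)$. If instead $m_+=O(W)$, the same conclusion follows by using the bottom edge. By \eqref{back} one of the two cases holds. So $\gamma_\rho$ is shorter than $\gamma$, a contradiction.

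\emph{Step 5: the case $\bar r\le c_1W$.} Take $\rho=r+C_1\ell|\dot x|$ on $b_\pm$. For small $\eps$ we have $\int\rho\le2c_1W$. Both curves stay within $O(\ell)$ of $q_*$, so $\sigma_\pm$ vary by $O(\ell)$. For a fixed large $C_1$, the velocity of $\gamma_\rho$ therefore lies in the cone of the top edge everywhere. When $\bar r=0$, this proves (iii). In general we get
\begin{equation}\label{compare}
\ell-\mathrm{length}(\gamma_\rho)\ge c\bar r+\int_\gamma\omega-\int_{\gamma_\rho}\omega.
\end{equation}
Together with Step 4 this proves (ii).

Now let $\kappa_0<0$, so that $\Psi''\ge c$. We compare $\int\Psi(p)dx$ on $\gamma'$ and $\gamma''$, along which $p$ is nondecreasing. On $b_+$,
\[\int\Psi(p+h)\,dx=-\int(x-x_+)\Psi'(p+h)\,dp\]
is a nonincreasing function of $h$, and $b_+$ has been moved up. Likewise the integral on $b_-$ is nondecreasing in $h$, and $b_-$ has been moved down. Hence
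\begin{align*}
\int_{\gamma'}\Psi\,dx-\int_{\gamma''}\Psi\,dx&\ge\int_J\big(\Psi(p_1)-\Psi(p_2)+\Psi(p_3)-\Psi(p_1-p_2+p_3)\big)dx\\
&\ge c\int_J(p_2-p_1)(p_3-p_2)\,dx.
\end{align*}
On the middle third of $J$, both factors are at least $cW$. Their sum differs by $O(W)$ from the total increment of $p$ along $\gamma'$. This increment is at least $c\ell$, because $m_-\le\bar r\le W$ and $\int|\dot x|\le KW$. So the sum is at least $c\ell$, and the last integral is at least $cW^2\ell$.

Since $\Psi'=O(\ell)$, passing from $\gamma$ to $\gamma'$ and from $\gamma''$ to $\gamma_\rho$ changes $\int\Psi\,dx$ by $O(\ell W\int\rho)=O(\ell W\bar r+\ell^2W^2)$. By \eqref{planar}, the right side of \eqref{compare} is at least
\[(c-C\ell W)\,\bar r+(c-C\ell)\,W^2\ell>0.\]
This proves (i).
\end{proof}

We turn to the intervals on which one input is constant. Under the hypotheses of Theorem~\ref{t:main}, there is $\nu\ge k+1$ such that, for each edge and vertex,
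\begin{equation}\label{close}
f_{\nu+1}=\sum_{j=k+1}^\nu g_jf_j\quad\text{near $q_0$, with smooth $g_j$.}
\end{equation}
Under (H3), Lemma~\ref{l:inv} allows $\nu=k+1=n-1$. In the analytic case, \eqref{close} follows from the Noetherianity of the ring of analytic germs. The next three lemmas use only \eqref{close} and the condition $\kappa_0\neq0$ for the edge concerned.

\begin{lemma}\label{l:one}
Consider an edge interval with $\kappa_0<0$ on which $E_0\ge0$ and, almost everywhere, $\dot x>0$, $w\ge0$, and $wE_0=0$. Assume that $\tilde E_2\neq0$ wherever $E_2>0$. Then the interval consists of at most $3(\nu-1)$ arcs.
\end{lemma}

\begin{proof}
Since $E_j=f_j$ for $j>k$, equations \eqref{chain} and \eqref{close} form a closed system for $E_0,\dots,E_\nu$, forced by $w$. Lemma~\ref{l:polya} transforms it into
\[\dot\chi_j=\rho_j\chi_{j+1}+h_jw,\qquad0\le j\le\nu,\qquad\chi_{\nu+1}=0,\]
with bounded coefficients, $\rho_j>0$ a.e., $h_0=0$, and $h_1\le-c$. By (F1), $\chi_1=0$ a.e.\ on $\cZ$. Therefore
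\[w=\mathbf 1_\cZ\,\rho_1\chi_2/|h_1|.\]
Substituting this, we see that $(\chi_2,\dots,\chi_\nu)$ solves a homogeneous system of the kind considered in Lemma~\ref{l:polya}. If $\chi_2\equiv0$, then $w=0$ and we have one bang arc. Otherwise the zeros of $\chi_2$ cut the interval into at most $\nu-1$ pieces.

On a piece where $\chi_2<0$, the inequality $w\ge0$ forces $w=0$ a.e., and we have one bang arc. On a piece where $\chi_2>0$, the function $\chi_1$ increases along every regular arc, so no regular arc is complete. Hence $\cZ$ meets the piece in an interval, with at most one bang arc on each side. In the interior of this interval $E_0=E_1=0$ and $E_2>0$. By (F1) the slope of the velocity is
\begin{equation}\label{sing}
dp/dx=\sigma-E_2/\kappa=\tilde\sigma-\tilde E_2/\kappa,
\end{equation}
which differs from $\sigma$ and $\tilde\sigma$. Then $(q,\zeta)$ solves a smooth differential equation, and we have a singular arc.
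\end{proof}

For an interval $I$, let $j(I)$ be the largest number of pairwise disjoint negative intervals in its interior.

\begin{lemma}\label{l:lat}
For each lateral edge there is a set of at most $3k$ real numbers, depending on the lift, with the following property. If $I$ is an interval for that edge and $x$ avoids the set in the interior of $I$, then $I$ consists of at most $3(\nu+1)(j(I)+1)$ arcs.
\end{lemma}

\begin{proof}
After a reflection, the edge is the right one. Let $\sigma=-1+O(\eps)$ and $\tilde\sigma=1+O(\eps)$. By \eqref{frozen} and \eqref{tilde},
\[E_2=P(x)-\kappa_0+O(\eps),\qquad\tilde E_2=P(x)+\kappa_0+O(\eps),\]
where $P$ is $-F_0''$ plus a constant. We take the set on which $P\in\{0,\pm2\kappa_0\}$, or the empty set if $P$ is constant.

Suppose that $|P|\ge2|\kappa_0|$ on $I$. Then $E_2+\kappa w/\dot x$, which lies between $E_2$ and $\tilde E_2$, has a constant strict sign. By \eqref{two}, $E_0$ has at most two zeros, and there are at most three arcs.

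Otherwise, since reflecting $z$ changes the sign of $P$ and preserves $\kappa$, we may assume $0\le P/\kappa_0\le2$ on $I$. Then $\tilde E_2$ has the strict sign of $\kappa_0$.

Let $\kappa_0<0$. By (F3) there is no complete regular arc with $E_0<0$. Lemma~\ref{l:one} applies between the first and the last zero of $E_0$, and there are at most $3(\nu-1)+2$ arcs.

Let $\kappa_0>0$. By Corollary~\ref{c:leg}, $u$ is a vertex a.e. By (F1) and $\tilde E_2\ne0$, the vertex of slope $\tilde\sigma$ is used only on the regular arcs with $E_0<0$, up to a null set. Let $t$ be the end of a complete arc of this kind and $t'$ the beginning of a later one. By (F3) and (F2) both are corners, with $E_1(t)>0>E_1(t')$. Since $E_2$ is bounded on $I$, \eqref{two} gives $E_0=O(\eps)$ on $[t,t']$. Then \eqref{chain} gives $\dot E_1\ge-(\kappa_0+O(\eps))\dot x$. Hence
\[\Delta(t)+\Delta(t')=\big(\tfrac12+O(\eps)\big)\big(E_1(t)-E_1(t')\big)\le\big(\tfrac12\kappa_0+O(\eps)\big)\big(x(t')-x(t)\big),\]
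and $[t,t']$ is negative. So there are at most $j(I)+1$ complete arcs with $E_0<0$, and at most two incomplete ones. This leaves at most $2j(I)+7$ arcs in all.
\end{proof}

\begin{lemma}\label{l:pol}
Let $I$ be an interval for a polar edge on which $|E_0|\le\delta_0$. Then $x$ has at most $2j(I)+3$ monotone pieces on $I$, and $I$ consists of at most $3(\nu+1)(j(I)+1)$ arcs.
\end{lemma}

\begin{proof}
After reflections, the edge is the top one and $\kappa_0<0$. Let $\sigma=1+O(\eps)$ be the slope of the rightward vertex. Then $w,\tilde w\ge0$ and $\tilde E_2>E_2$. By (F1), almost everywhere on $\cZ$,
\[\dot x\ne0,\qquad\dot xE_2\ge0,\qquad\dot x\tilde E_2\ge0.\]

We first show that $x$ has finitely many monotone pieces. By compactness it is enough to consider a subinterval on which $\tilde E_2>0$, or one on which $E_2<0$.

If $\tilde E_2>0$, then $\dot x>0$ a.e.\ on $\cZ$, and by (F3) no leftward regular arc is complete. So $x$ increases between the first and the last zero of $E_0$.

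If $E_2<0$, then $\dot x<0$ a.e.\ outside the rightward regular arcs. The ends of the complete ones are corners, by (F3) and (F2). Suppose that there are infinitely many, and select $n+2$ complete ones. For each of the first $n+1$, let $t$ be its end and let $t^*>t$ be the infimum of the starting times of later rightward arcs. Choose such a starting time $t'$, not later than that of the next selected arc, and so close to $t^*$ that $\int_t^{t'}|\dot x|\le2(x(t)-x(t'))$. Since $\Delta\le0$, the intervals $[t,t']$ are negative. This contradicts Proposition~\ref{p:index}.

Thus $I$ splits into finitely many pieces on which $\dot x$ is alternately positive and negative a.e. By Corollary~\ref{c:leg}, each decreasing piece is a bang arc. By Lemma~\ref{l:one}, each increasing piece has at most $3(\nu-1)$ arcs. In particular the junctions between pieces are pivots. Every decreasing piece which lies between two increasing ones is therefore a negative interval, and both bounds follow.
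\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:inv}, $\kappa_0\neq0$ for all four edges. We may assume that $x$ is not constant and, exchanging $X_1$ and $X_2$ if necessary, that the polar edges are $u_2=\pm1$.

\emph{Gates.} Write $V=v_1X_1+v_2X_2$, so that $|v_1|<|v_2|$ and $F_t(x(t))=v_1\phi_1+v_2\phi_2$. Put $b=|v_2(q_0)|$, and fix $\delta>0$ with $3\delta<\min(\delta_0,\,b-|v_1(q_0)|)$. By \eqref{frozen}, for small $\eps$:
\begin{itemize}
\item if $|F_0(x(t))|\ge b-2\delta$, then $\phi_2(t)\neq0$, and $|E_0(t)|\le\delta_0$ for the corresponding polar edge;
\item if $|F_0(x(t))|\le b-\delta/2$, then $\phi_1(t)\neq0$.
\end{itemize}
Call \emph{gates} the solutions of $|F_0(y)|=b-\delta$. There are at most $2k$ of them; if $F_0$ is constant, we declare that there are none. When $x(t)$ is at a gate, the trajectory is inside a bang arc. So the times at which gates are met are finitely many. They cut $[0,T']$ into lateral intervals and polar intervals with $|E_0|\le\delta_0$.

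Consider an initial part of the trajectory, on which $x$ ranges over an interval of length $W_0$. There $F_0$ is bounded by $b+1$. By the equivalence of norms on polynomials, $|F_0'|\le C/W_0$ on the concentric interval of length $3W_0$. Hence every gate $y$ in the range is the center of an interval $J$ of length $cW_0$ on which $|F_0-F_0(y)|\le\delta/2$. While $x$ is in $J$, neither $\phi_1$ nor $\phi_2$ vanishes. We obtain the following property.
\begin{itemize}
\item[(G)] If this part of the trajectory meets $y$ exactly $m$ times, then the $m-2$ intermediate passages are full crossings of $J$ in alternating directions. They are bang arcs with vertices in one polar edge, and between them $x$ stays outside the interior of $J$.
\end{itemize}

\emph{No gate is met six times.} Otherwise, stop at the first time at which some gate is met for the sixth time. This initial part consists of at most $10k+1$ lateral or polar intervals. By Lemma~\ref{l:pol} and Proposition~\ref{p:index}, $x$ has at most $2n+3(10k+1)$ monotone pieces on it. Thus $\int|\dot x|\le K|J|$, with $K$ independent of the trajectory. By (G) there are four alternating crossings of $J$. Reflect so that they use the top edge and $\kappa_0<0$. Three consecutive crossings are then as in Lemma~\ref{l:swap}(i), which contradicts optimality.

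\emph{Upper bound.} The gates therefore cut $[0,T']$ into at most $10n$ intervals. Each component of the complement of the gates has at most two boundary points, so it is visited at most six times. On lateral intervals $x$ is strictly monotone. The sets in Lemma~\ref{l:lat} thus cause at most $36k$ further cuts. We obtain at most $46n$ intervals $I$, to each of which Lemma~\ref{l:lat} or Lemma~\ref{l:pol} applies. Since $\sum j(I)\le n$, the number of arcs is at most $3(\nu+1)\cdot47n$. Under (H3) we have $\nu+1=n$, and this is less than $150n^2$.

\emph{Lower bound.} Let $\alpha_0,\beta_0$ be the coefficients at $q_0$ of the form of the right edge. Put
\[P(x)=\eta\prod_{i=1}^k(x-i),\qquad\varpi=(\alpha_0-|P(x)|)\,dx+(\beta_0+P(x))\,dp.\]
Given $\Lambda>k+1$, take $\eta>0$ small. Then for $|x|\le\Lambda$ the form $\varpi$ is at most the norm at $q_0$. Equality holds only in the cone of the right edge, and requires the slope $\mathrm{sign}\,P(x)$ when $P(x)\ne0$. Let $\gamma_*$ be the polygon in the $(x,p)$-plane which starts at the origin and has these slopes over $[0,k+1]$. It has $k$ corners. Let $\ell_*$ be its length for the norm at $q_0$.

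For small $h>0$, the horizontal lift of $h\gamma_*$ from $q_0$ has length $h\ell_*+O(h^2)$. By Filippov's theorem its endpoints are joined by a time-optimal trajectory $q_h$. Let $\gamma_h$ be the planar projection of $q_h$, dilated by $1/h$. Its length for the norm at $q_0$ is at most $\ell_*+O(h)$, so it stays in $|x|\le\Lambda$ if $\Lambda$ was chosen large. It has the same endpoints and moments as $\gamma_*$, so $\int_{\gamma_h}\varpi=\ell_*$. Along every uniform limit of the curves $\gamma_h$, the form $\varpi$ therefore equals the norm. Hence $\gamma_h\to\gamma_*$.

Suppose that $q_h$ has at most $k$ arcs along a sequence $h\to0$. Along a subsequence, a neighborhood of some corner of $\gamma_*$ is then a limit of single arcs. Limits of bang arcs are straight. Singular arcs would have to belong to the right edge, whose cone is the only one containing both directions at the corner. By \eqref{sing} and \eqref{frozen}, their slopes are polynomials in $x$ of degree at most $k-2$, up to $O(h)$. Their limit is thus a polynomial graph, which has no corner. So for small $h$ the trajectory $q_h$ has at least $k+1=n-1$ arcs.
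\end{proof}

\section{Bound on the number of arcs for the car with trailers}

A car pulling $m\ge1$ trailers, each hitched at the axle of the preceding body, has position $\mathbf r\in\RR^2$ and headings $\vartheta_0,\dots,\vartheta_m$. With hitch lengths $L_i>0$, its equations are
\begin{equation}\label{car}
\dot{\mathbf r}=u_1(\cos\vartheta_0,\sin\vartheta_0),\quad\dot\vartheta_0=u_2,\quad\dot\vartheta_i=\frac{u_1}{L_i}\sin(\vartheta_{i-1}-\vartheta_i)\prod_{j=1}^{i-1}\cos(\vartheta_{j-1}-\vartheta_j),
\end{equation}
where $|u_1|,|u_2|\le1$. Every short trajectory with $u_2\equiv1$ is time-optimal, whatever $u_1$ is. One can therefore only ask for \emph{some} time-optimal trajectory with few arcs.

\begin{theorem}\label{t:car}
Let $q_0$ be a configuration of \eqref{car} with $\cos(\vartheta_{i-1}-\vartheta_i)\neq0$ for $1\le i\le m$. There exist a neighborhood $\Omega$ of $q_0$ and an integer $N$ such that any two points of $\Omega$ are joined by a time-optimal trajectory with at most $N$ bang or singular arcs. Consequently, if two configurations are joined by a time-optimal trajectory along which these cosines never vanish, then they are joined by one with finitely many arcs.
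\end{theorem}

\begin{proof}
Let $(x,y)$ be the position of the last trailer, with the $x$-axis along its heading at $q_0$. The functions $x,y,dy/dx,\dots,d^{m+1}y/dx^{m+1}$, computed along \eqref{car}, are analytic coordinates near $q_0$ in which $\cD$ is chained \cite{Sordalen}. We have $dx(X_1)\ne0=dx(X_2)$. So (H1) holds, $V$ is a multiple of $X_2$, and the polar edges are $u_2=\pm1$, with $\omega=\pm d\vartheta_0$ on $\cD$. Since $X_{+12}-X_{-12}=2X_1$, Lemma~\ref{l:inv} gives $\kappa_0\neq0$ for the lateral edges. By analyticity, Lemma~\ref{l:lat} applies to them.

\emph{Step 1: polar edges.} We claim that there is $N_0$ such that every short trajectory near $q_0$ with control in one polar edge can be replaced by one with at most $N_0$ arcs, control in the same edge, and the same endpoints. The duration, which is the variation of $\vartheta_0$, is then unchanged.

We treat $u_2=1$ and arrange that this is the top edge. Let $\mathcal A$ be the compact set attainable from the initial point with $u_2=1$ in time at most $1$. Follow $X_+$ backwards from the final point until $\partial\mathcal A$ is reached. This happens at the latest when $\vartheta_0$ returns to its initial value. It is thus enough to bound the number of arcs of a short trajectory ending on $\partial\mathcal A$.

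By the maximum principle for boundary points in free time \cite[Chapter 12]{AgSa}, such a trajectory has a nonzero adjoint covector with $u_1\phi_1+\phi_2=|\phi_1|+\phi_2=0$. This covector annihilates the fields $Z_i$ in use, so it satisfies \eqref{adj} with $\lambda_0=0$. The function $E_0=-F_t(x(t))$ is a positive multiple of $|\phi_1|$, and $F_t$ is never the zero polynomial. We define regular arcs as before. From \eqref{adj}, for $t,t_*$ in any interval $I$,
\begin{equation}\label{rel}
E_0(t)=-F_{t_*}(x(t))+O\big(\eps\max\nolimits_IE_0\big).
\end{equation}

Let $E_0(t_*)=0$. Near $x_*=x(t_*)$, the polynomial $F_{t_*}$ is asymptotic to a nonzero multiple of a power of $x-x_*$. Suppose that $t>t_*$ is close to $t_*$ and that $|x(t)-x_*|=\max_{[t_*,t]}|x-x_*|>0$. Then \eqref{rel} gives $E_0(t)\neq0$. So $t$ lies on a regular arc moving away from $x_*$, and by the same argument this arc cannot end near $t_*$. Hence, just after $t_*$, either $x$ is constant or there is a single regular arc. The same holds just before $t_*$. By compactness,
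\begin{itemize}
\item[(B)] every short trajectory ending on $\partial\mathcal A$ is a finite concatenation of regular arcs and of singular arcs with constant $x$.
\end{itemize}

Put $N_1=(4k+1)^k$. Consider a run of at most $N_1$ consecutive complete regular arcs, together with the singular arcs between them. Call \emph{height} the maximum of $E_0$, and let $H$ be the height of the run. We show that at most $4k$ of its arcs have height above $H/4$. Take $t_*$ in the run and put $P=-F_{t_*}$. By \eqref{rel}, each such arc crosses one of the at most $k$ roots of $P=H/8$. Moreover $|P|\le2H$ on the range of $x$. If $W_0$ is the length of this range, each of these roots is therefore the center of an interval $J$ of length $cW_0$ on which $P\ge H/16$, and $E_0>0$ while $x\in J$. With more than $4k$ such arcs, some root would be met five times, which gives three consecutive full crossings of $J$. Since $\int|\dot x|\le N_1W_0$, Lemma~\ref{l:swap}(iii) or its reflection would produce a trajectory contradicting (B).

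A run of $j$ arcs thus contains a run of at least $(j+1)/(4k+1)-1$ arcs with at most a quarter of its height. If there were $N_1$ complete arcs, we would get $k$ nested nonempty runs with heights $H_{i+1}\le H_i/4$. Take $t_*$ in the smallest run, and apply \eqref{rel} on each run to its highest arc. It shows that $-F_{t_*}$ has a local maximum with value $(1+O(\eps))H_i$, for each $i$. A polynomial of degree at most $k$ cannot have $k$ distinct critical values. This proves the claim.

\emph{Step 2: conclusion.} Two points close to $q_0$ are joined by a short time-optimal trajectory, by the theorems of Chow and Filippov. If $x$ is constant along one of them, we are done. Otherwise the gates cut any such trajectory into finitely many lateral and polar intervals. By Step 1, there is then a time-optimal trajectory on which $x$ has finitely many weakly monotone pieces. Choose one with the least number of them, and form its gates. On an interval where its control stays in one polar edge, $x$ has at most $N_0+2$ monotone pieces. Otherwise Step 1 would lower the total.

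Suppose that some gate is met $N_0+5$ times, and stop at the first time at which this happens. On this initial part $x$ has boundedly many monotone pieces, so $\int|\dot x|\le K|J|$. Property (G) gives $N_0+3$ alternating crossings of $J$. Apply Lemma~\ref{l:swap}(ii), after reflections, to each three consecutive ones. It shows that the control stays in one polar edge from the first crossing to the last. This requires $N_0+3$ monotone pieces, a contradiction.

The number of lateral and polar intervals is therefore bounded. The lateral ones have boundedly many arcs by Lemma~\ref{l:lat} and Proposition~\ref{p:index}. We replace the polar ones as in Step 1. This proves the first assertion. The second follows by covering the trajectory with finitely many neighborhoods $\Omega$.
\end{proof}

\section{Conclusion}

For two-input driftless systems with a chained distribution, high dimension does not by itself cause chattering. Near a point where (H1)--(H3) hold, the largest number of arcs of a short time-optimal trajectory lies between $n-1$ and $150n^2$. For the car with trailers, away from right hitch angles, time-optimal trajectories can be chosen with a locally bounded number of arcs.

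We have not determined the exact order of growth in $n$. The proofs also give no information at the singular points of the distribution, where the chained form is not available.

\end{document}
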